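# A Short Proof of Simultaneous Model and Moment Selection by Adaptive Elastic Net GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Caner, Han and Lee (2015) that adaptive elastic net GMM consistently selects the nonzero structural parameters and the valid moment conditions. The assumptions are theirs: independent observations, strong identification, growing dimensions, and rate conditions on the tuning parameters. The proof expands a single square in the first order condition, which gives one deterministic inequality controlling both kinds of selection error. The same condition shows that the estimator is within $o_p(n^{-1/2})$ of unpenalized GMM on the true model. Their efficiency formula follows from a partial minimization. Their normal limit, as stated in the 2015 working paper, is false without a further condition. We give a counterexample, identify the missing remainder, and prove the limit when this remainder vanishes.

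*Keywords and phrases:* Adaptive elastic net, GMM, invalid moments, selection consistency, oracle property.

*JEL No.* C13, C26, C52

## 1 Introduction

An empirical researcher with many regressors and many instruments seldom knows which regressors belong in the model or which instruments are exogenous. Caner, Han and Lee (2015; CHL hereafter) treat the two questions together. They give each doubtful moment condition its own slack parameter and apply an adaptive elastic net penalty to all the parameters. Their central result is that this procedure finds the correct model and the valid moments with probability approaching one (w.p.a.1), even when the dimensions grow and some nonzero parameters drift to zero.

Their proof adapts that of Zou and Zhang (2009). It introduces four auxiliary estimators, derives risk bounds by comparison with ridge regression, and checks that the solution of a restricted problem also solves the full problem. A separate argument then shows that no true coefficient is lost. This occupies their displays (A.1)–(A.30).

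This paper replaces that argument by one deterministic inequality, under the same assumptions. A lost coefficient adds a multiple of its square to the left side of the inequality. A wrongly included coefficient adds a multiple of its squared penalty weight. Either amount is of larger order than the right side, so neither error occurs. This proves CHL's Theorem 1, with recovery of the signs as well.

We also treat the other two parts of their oracle property. The efficiency formula in their Theorem 3 is obtained without partitioned inversion. Their Theorem 2, on asymptotic normality, cannot be proved as printed: we give a design that satisfies its hypotheses and has limit $\mathcal N(1,1)$. We prove it with an explicit remainder, and give a rate condition under which the remainder vanishes. Their separate result on data-driven tuning is not considered. All statements about CHL refer to the working paper, and we make no claim about the later journal version.

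Several earlier arguments are closely related. Fan and Li (2001) and Zou (2006) first establish a convergence rate and then use the first order condition to exclude false inclusions. Cheng and Liao (2015) follow this plan for GMM with many moments. The shortest version known to us is in Amann and Schneider (2018, Proposition 3 and Theorem 6), for least squares in fixed dimension. Van de Geer, Bühlmann and Zhou (2010, Theorem 6.1 and Lemma 6.1) give nonasymptotic versions of the two steps for the weighted lasso.

The present proof shortens these arguments in two ways. First, the two steps become one identity, with no comparison of criterion values. Second, the resulting inequality holds for arbitrary weights and covers all coordinates at once, so it handles both stages of the estimator in growing dimension. The device of squaring is classical: it is how proximal maps are shown to be firmly nonexpansive (Minty, 1962; Moreau, 1965). Apart from the assumed convergence of two sample matrices, the selection proof needs only one application of Markov's inequality.

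Section 2 describes the model and the estimator. Section 3 states the assumptions, the results and the counterexample, and Section 4 concludes. The Appendix contains all the proofs.

## 2 Adaptive Elastic Net GMM

### 2.1 The setup

For $i=1,\dots,n$, let

$$
Y_i=X_i'\beta_0+u_i,\qquad E[Z_iu_i]=F\tau_0,\qquad F=\begin{bmatrix}0_{q-s,s}\\ I_s\end{bmatrix},
$$

where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $p+s\le q$. The first $q-s$ instruments are known to be valid, and the nonzero entries of $\tau_0$ mark the invalid ones among the rest. The dimensions, the parameters and the distribution of the data may depend on $n$.

Write $\theta_0=(\beta_0',\tau_0')'$. Its support $\mathcal A=\{j:\theta_{j,0}\ne0\}$ is nonempty, and $\eta=\min_{j\in\mathcal A}|\theta_{j,0}|$. Finding $\mathcal A$ selects both the model and the moments. Put

$$
e_i=Z_iu_i-F\tau_0,\qquad \bar e=\frac1n\sum_{i=1}^n e_i,\qquad G=\Big[\frac1n\sum_{i=1}^n Z_iX_i',\ F\Big].
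$$

The sample moment vector is then

$$
m(\theta)=\frac1n\sum_{i=1}^n Z_iY_i-G\theta=\bar e-G(\theta-\theta_0).
$$

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The subscript $\mathcal A$ extracts entries of a vector or columns of a matrix.

### 2.2 The estimator

Let $\hat W$ be a symmetric positive definite weight matrix, and let $\lambda_1,\lambda_2\ge0$ and $\lambda_1^*,\gamma>0$ be tuning parameters. Set $\mu=\lambda_2/n^2$ and $\ell=\lambda_1^*/(2n^2)$. For $w\in[0,\infty]^{p+s}$, define

$$
\theta(w)=\arg\min_\theta\Big\{\frac12m(\theta)'\hat Wm(\theta)+\frac\mu2\|\theta\|^2+\sum_{j=1}^{p+s}w_j|\theta_j|\Big\},\tag{1}
$$

where an infinite weight forces its coordinate to be zero. The minimizer exists and is unique when $G'\hat WG$ is positive definite.

The first stage estimator $\hat\theta_{enet}$ is $\theta(w)$ with every $w_j=\lambda_1/(2n^2)$. The adaptive elastic net GMM estimator is

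$$
\hat\theta=(1+\mu)\,\theta(\hat w),\qquad \hat w_j=\ell\,|\hat\theta_{j,enet}|^{-\gamma}.
$$

These are CHL's estimators (4) and (3), with the criteria divided by $2n^2$.

## 3 Statistical Theory

### 3.1 Assumptions

The assumptions are numbered as in CHL.

**Assumption 1.** *(i) $\|\hat W-W\|_F\xrightarrow{p}0$. (ii) For each $n$ the observations are i.i.d., and $\|n^{-1}\sum_ie_ie_i'-V\|_F\xrightarrow{p}0$, where $V=E[e_ie_i']$. (iii) $\|G-\Gamma\|_F\xrightarrow{p}0$, where $\Gamma=[\Sigma_{zx},F]$. The matrices $W$, $V$ and $\Gamma$ are nonrandom, with singular values bounded away from zero and infinity.*

This wording spells out two conventions of CHL. They take $V$ to be the variance matrix of $e_i$, and they use boundedness and full rank uniformly in $n$ (see their displays (6)–(9)). For selection we need only the following consequences, all of which their proof also uses. There are constants $0<b\le B<\infty$ such that

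$$
bI\le G'\hat WG\le BI\ \text{ and }\ \|G'\hat W\|^2\le B\quad\text{w.p.a.1},\qquad E\|\bar e\|^2=\frac{\operatorname{tr}V}{n}=O\Big(\frac qn\Big).\tag{2}
$$

**Assumption 2.** *(i) For some $0\le\nu\le\alpha<1$, $q=O(n^\alpha)$ and $\lim(p+s)/n^\nu<1$. (ii) For some $\kappa$, $\alpha<\kappa-3<\gamma(1-\alpha)-\nu$. (iii) Both $\lambda_2^2\|\theta_0\|^2$ and $\lambda_1^2$ are $o(n^3)$. (iv) $\lambda_1^{*2}(p+s)=o(n^3\eta^{2\gamma})$ and $n^{\kappa-\gamma(1-\alpha)}=o(\lambda_1^{*2})$.*

The last assumption is needed only for the central limit theorem.

**Assumption 3.** $\max_{i\le n}\|e_i\|=o_p(\sqrt n)$.

### 3.2 The oracle property

We begin with the inequality. It holds sample by sample, so the weights may depend on the data in any way. Let $g=G'\hat W\bar e-\mu\theta_0$.

**Lemma 1.** *Suppose $bI\le G'\hat WG\le BI$ with $b>0$. For every $w\in[0,\infty]^{p+s}$,*

$$
b^2\|\theta(w)-\theta_0\|^2+\frac bB\sum_{j\notin\mathcal A:\ \theta_j(w)\ne0}w_j^2\ \le\ \big(\|g\|+\|w_{\mathcal A}\|\big)^2.\tag{3}
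$$

The weights outside $\mathcal A$ appear only on the left, and those inside $\mathcal A$ only on the right. Adaptive weighting makes the former large and the latter small, which gives the main theorem. Let $\check\theta$ denote the oracle GMM estimator, which minimizes $m(\theta)'\hat Wm(\theta)$ subject to $\theta_j=0$ for $j\notin\mathcal A$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) W.p.a.1, $\operatorname{sgn}\hat\theta_j=\operatorname{sgn}\theta_{j,0}$ for all $j$. In particular, $P(\{j:\hat\theta_j\ne0\}=\mathcal A)\to1$.*

*(ii) $\sqrt n\,\|\hat\theta-\check\theta\|\xrightarrow{p}0$.*

Part (i) contains CHL's Theorem 1. Part (ii) says that selection and shrinkage have no first order effect, even on the whole vector of growing dimension. Both parts allow $\lambda_2=0$.

We turn to the limiting distribution. Take $\hat W=\hat V^{-1}$, and let

$$
S=G_{\mathcal A}'\hat WG_{\mathcal A},\qquad \Sigma=\Gamma_{\mathcal A}'V^{-1}\Gamma_{\mathcal A}.
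$$

For nonrandom unit vectors $\zeta$, define

$$
T_n=\sqrt n\,\zeta'\,\frac{I+\mu S^{-1}}{1+\mu}\,S^{1/2}(\hat\theta-\theta_0)_{\mathcal A},\qquad
\check T_n=\sqrt n\,\zeta'S^{1/2}(\check\theta-\theta_0)_{\mathcal A}.
$$

CHL's matrix $\hat H_{\mathcal A}$ is $n^2S$, so $T_n$ is the statistic in their Theorem 2. Finally, put

$$
\hat a=\hat WG_{\mathcal A}S^{-1/2}\zeta,\qquad a=V^{-1}\Gamma_{\mathcal A}\Sigma^{-1/2}\zeta,\qquad R_n=\sqrt n\,(\hat a-a)'\bar e.
$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $\hat W=\hat V^{-1}$ and $\|\hat V-V\|\xrightarrow{p}0$. Then*

$$
T_n=\check T_n+o_p(1)\qquad\text{and}\qquad T_n-R_n\xrightarrow{d}\mathcal N(0,1).
$$

*Hence $T_n\xrightarrow{d}\mathcal N(0,1)$ whenever $R_n\xrightarrow{p}0$, for which it suffices that*

$$
\sqrt q\,\big(\|\hat V-V\|+\|G_{\mathcal A}-\Gamma_{\mathcal A}\|\big)\xrightarrow{p}0.\tag{4}
$$

Thus CHL's normal limit holds exactly when it holds for unpenalized GMM on the true model. Their proof infers $R_n=o_p(1)$ from the consistency of $\hat V$ and $G$, at the step $\Phi_{3,n}=\sum_ir_i+o_p(1)$. Consistency is not enough, because $\sqrt n\,\bar e$ can have length of order $\sqrt q$ and be correlated with $\hat a-a$.

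Condition (4) is automatic for bounded $q$. If both errors in (4) are $O_p(\sqrt{q/n})$, it holds when $q^2/n\to0$, the range mentioned in CHL's footnote 4.

The last result concerns efficiency. As in CHL, suppose that $\beta_0$ has $p_0\ge1$ nonzero entries and that $s_0$ instruments are invalid, and list the valid instruments first. Let $V_{11}$ and $\hat V_{11}$ be the corresponding leading blocks of $V$ and $\hat V$. Let $\Gamma_1$ be the leading $(q-s_0)\times p_0$ block of $\Gamma_{\mathcal A}$.

**Theorem 3.** *Under Assumption 1, the leading $p_0\times p_0$ block of $\Sigma^{-1}$ equals $(\Gamma_1'V_{11}^{-1}\Gamma_1)^{-1}$. If $\hat W=\hat V^{-1}$ and $G$ has full column rank, the structural part of $\check\theta$ is the GMM estimator that uses the true regressors, the valid instruments only, and the weight $\hat V_{11}^{-1}$.*

The first statement is CHL's Theorem 3. The second is an instance of the separability result of Ahn and Schmidt (1995). One identity proves both.

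### 3.3 An example: The remainder need not vanish

Let $p=s=1$, $k=\lfloor n^{1/4}\rfloor$ and $q=k+1$. Let $\varepsilon_i$, $\omega_i$ and the $k$ entries of $\xi_i$ be independent fair signs. Set $\beta_0=1$ and

$$
Z_i=(\xi_i',\sqrt2\,\omega_i)',\qquad u_i=\frac{\varepsilon_i+\omega_i}{\sqrt2},\qquad X_i=\xi_{i1}+\sqrt2\,\sigma\varepsilon_i.
$$

The last instrument is invalid, with $\tau_0=1$. Take $\gamma=2$, $\lambda_1=\lambda_2=n$, $\lambda_1^*=n^{4/3}$ and $\zeta=(1,0)'$. Let $\tilde\theta=(\tilde\beta,\tilde\tau)'$ be the adaptive elastic net estimator with weight $I_q$, and let $f_j$ be the $j$th unit vector in $\mathbb R^q$.

**Proposition 1.** *In each of the following cases, Assumptions 1–3 hold with $\hat W=\hat V^{-1}$ and $\|\hat V-V\|_F\xrightarrow{p}0$, but $T_n\xrightarrow{d}\mathcal N(1,1)$.*

*(a) $\sigma=\sqrt n/k$ and $\hat V=V$.*

*(b) $\sigma=\sqrt n/k$ and $\hat V=n^{-1}\sum_i\hat e_i\hat e_i'$, where $\hat e_i=Z_i(Y_i-X_i\tilde\beta)-F\tilde\tau$.*

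*(c) $\sigma=0$ and $\hat V^{-1}=I_q+\sqrt n\,\{f_1m(\tilde\theta)'+m(\tilde\theta)f_1'\}/q$, replaced by $I_q$ if it is not positive definite.*

Case (b) uses the variance estimator that CHL recommend. The shift in (a) and (b) is the familiar many-instrument bias (Bekker, 1994; Newey and Windmeijer, 2009). In these two cases the variance of $X_i$ grows, which the assumptions permit. Case (c) shows that bounded variables do not rescue the statement if $\hat V$ may be any consistent estimator.

## 4 Conclusion

Under CHL's assumptions, consistent selection of the model and the moments follows from the inequality (3), applied once to each stage of the estimator. The same first order condition makes the estimator asymptotically equivalent to oracle GMM. Its normality therefore reduces to that of ordinary GMM with many moments, which requires a further restriction such as (4).

## Appendix

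**Proof of Lemma 1** Let $d=\theta(w)-\theta_0$ and $K=G'\hat WG+\mu I$. At $\theta(w)$, the negative gradient of the smooth part of (1) is $v=g-Kd$. Optimality in the $j$th coordinate gives

$$
|v_j|\le w_j,\qquad v_j=w_j\operatorname{sgn}\theta_j(w)\ \text{ if }\theta_j(w)\ne0.\tag{A.1}
$$

Both statements hold trivially when $w_j=\infty$.

Let $z$ be $v$ with its entries in $\mathcal A$ replaced by zeros, and put $h=Kd+z=g-(v-z)$. By (A.1), $\|h\|\le\|g\|+\|w_{\mathcal A}\|$ and $d'z=\sum_{j\notin\mathcal A}\theta_j(w)v_j\ge0$. Hence

$$
\frac{\|h\|^2}{b+\mu}\ \ge\ h'K^{-1}h\ =\ d'Kd+2d'z+z'K^{-1}z\ \ge\ (b+\mu)\|d\|^2+\frac{\|z\|^2}{B+\mu}.
$$

Multiply by $b+\mu$ and use $(b+\mu)/(B+\mu)\ge b/B$. By (A.1), $\|z\|^2$ is at least the sum in (3). **Q.E.D.**

**Proof of Theorem 1** (i) Let $r=\sqrt{q/n}\ge n^{-1/2}$. Assumption 2 gives

$$
\mu\|\theta_0\|+\frac{\ell\sqrt{p+s}}{\eta^{\gamma}}=o(n^{-1/2}),\qquad
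\frac{\lambda_1\sqrt{p+s}}{n^2}=o(r),\qquad
\frac{\ell}{r^{1+\gamma}}\to\infty.\tag{A.2}
$$

The first two relations are immediate from 2-(iii), 2-(iv) and $p+s\le q$. The third holds because $\kappa>3+\alpha$, so that $n^4r^{2+2\gamma}=O(n^{3+\alpha-\gamma(1-\alpha)})=o(\lambda_1^{*2})$. The first and third imply $r=o(\eta)$, since $(r/\eta)^\gamma=(\ell\eta^{-\gamma}/r)(r^{1+\gamma}/\ell)\to0$.

By (2), (A.2) and Markov's inequality, $\|g\|=O_p(r)$. Lemma 1 with the first stage weights gives

$$
\delta:=\|\hat\theta_{enet}-\theta_0\|=O_p(r)=o_p(\eta).
$$

Thus, w.p.a.1,

$$
\|\hat w_{\mathcal A}\|\le\ell\sqrt{p+s}\,(\eta/2)^{-\gamma}=o(n^{-1/2}),\qquad \hat w_j\ge\ell\delta^{-\gamma}\ \text{ for all }j\notin\mathcal A.\tag{A.3}
$$

Now take $w=\hat w$ in (3). The right side is $O_p(r^2)$. If $\operatorname{sgn}\hat\theta_j\ne\operatorname{sgn}\theta_{j,0}$ for some $j$, the left side is at least

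$$
\min\{b^2\eta^2,\ (b/B)\,\ell^2\delta^{-2\gamma}\}.
$$

This minimum, divided by $r^2$, tends to infinity in probability, because $\eta/r\to\infty$ and $\ell\delta^{-\gamma}/r=(\ell/r^{1+\gamma})(r/\delta)^\gamma$. The probability that any sign is wrong therefore tends to zero.

(ii) Write $\bar\theta=\theta(\hat w)$ and $S=G_{\mathcal A}'\hat WG_{\mathcal A}$. W.p.a.1, the eigenvalues of $S$ lie in $[b,B]$ and $\bar\theta$ vanishes outside $\mathcal A$. The oracle satisfies $S(\check\theta-\theta_0)_{\mathcal A}=G_{\mathcal A}'\hat W\bar e$. So the rows of $v=g-Kd$ indexed by $\mathcal A$ read

$$
(S+\mu I)\bar\theta_{\mathcal A}=S\check\theta_{\mathcal A}-v_{\mathcal A},\qquad \|v_{\mathcal A}\|\le\|\hat w_{\mathcal A}\|=o_p(n^{-1/2}).\tag{A.4}
$$

It follows that

$$
(\hat\theta-\check\theta)_{\mathcal A}=\mu\bar\theta_{\mathcal A}-S^{-1}(\mu\bar\theta_{\mathcal A}+v_{\mathcal A}).
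$$

By (3), $\|\bar\theta-\theta_0\|=O_p(r)=o_p(\eta)$, so $\|\bar\theta\|\le2\|\theta_0\|$ w.p.a.1. By (A.2) and (A.4), the last display has norm $o_p(n^{-1/2})$. **Q.E.D.**

**Proof of Theorem 2** Substituting (A.4) into the definition of $T_n$ gives, w.p.a.1,

$$
T_n-\check T_n=\sqrt n\,\zeta'S^{-1/2}\Big\{\frac{\mu}{1+\mu}(S-I)(\theta_0)_{\mathcal A}-v_{\mathcal A}\Big\}.
$$

This is $o_p(1)$ by (A.2) and (A.4). Moreover, $\check T_n=\sqrt n\,\hat a'\bar e=\sum_ix_i+R_n$, where $x_i=a'e_i/\sqrt n$.

The $x_i$ are independent and centered, with total variance $a'Va=1$. For such an array, Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) gives $\sum_ix_i\xrightarrow{d}\mathcal N(0,1)$ if $\sum_iE[x_i^21_{\{|x_i|>\epsilon\}}]\to0$ for every $\epsilon>0$.

We check this by Scheffé's argument. Let $Q=\sum_ix_i^2$. Then $EQ=1$, and $Q\xrightarrow{p}1$ by Assumption 1-(ii), since $\|a\|$ is bounded. Bounded convergence gives $E|Q-1|=2E(1-Q)^+\to0$. Therefore, by Assumption 3,

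$$
\sum_iE[x_i^21_{\{|x_i|>\epsilon\}}]\le E[Q\,1_{\{\max_i|x_i|>\epsilon\}}]\le E|Q-1|+P\big(\max_i|x_i|>\epsilon\big)\to0.
$$

It remains to show that (4) suffices. On symmetric matrices $M\ge cI$ with $c>0$, the maps $M\mapsto M^{-1}$ and $M\mapsto M^{-1/2}$ are Lipschitz in the spectral norm, with constants depending only on $c$. This follows from

$$
M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1},\qquad M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt.
$$

Hence, for a constant $C$, $\|\hat a-a\|\le C(\|\hat V-V\|+\|G_{\mathcal A}-\Gamma_{\mathcal A}\|)$ w.p.a.1. Since $\|\sqrt n\,\bar e\|=O_p(\sqrt q)$, condition (4) gives $R_n\xrightarrow{p}0$. **Q.E.D.**

**Proof of Theorem 3** For a positive definite matrix $M$ with leading block $M_{11}$,

$$
\min_y\begin{pmatrix}x\\y\end{pmatrix}'M^{-1}\begin{pmatrix}x\\y\end{pmatrix}=x'M_{11}^{-1}x.\tag{A.5}
$$

Indeed, the first order condition says that $M^{-1}(x',y')'=(t',0')'$ for some $t$. Then $x=M_{11}t$, and the minimum is $x't$.

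For $\theta=(\beta',\tau')'\in\mathbb R^{p_0+s_0}$, the upper block of $\Gamma_{\mathcal A}\theta$ is $\Gamma_1\beta$. Its lower block ranges over all of $\mathbb R^{s_0}$ as $\tau$ varies. Applying (A.5) with $M=\Sigma^{-1}$ and with $M=V$ gives, for every $\beta$,

$$
\beta'\{(\Sigma^{-1})_{11}\}^{-1}\beta=\min_\tau\theta'\Sigma\theta=\min_\tau(\Gamma_{\mathcal A}\theta)'V^{-1}(\Gamma_{\mathcal A}\theta)=\beta'\Gamma_1'V_{11}^{-1}\Gamma_1\beta.
$$

This is the first statement. For the second, minimize the oracle criterion over its $s_0$ slack parameters and apply (A.5) with $M=\hat V$. What remains is the quadratic form in the valid sample moments with weight $\hat V_{11}^{-1}$. **Q.E.D.**

**Proof of Proposition 1** Here $e_i=(u_i\xi_i',\varepsilon_i\omega_i)'$, $V=I_q$, $\Gamma=[f_1,f_q]$ and $\mathcal A=\{1,2\}$. Assumption 2 holds with $\alpha=\nu=1/4$ and $\kappa=4$. Assumption 3 holds because $\|e_i\|^2\le2q$. Assumptions 1-(ii) and 1-(iii) follow from

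$$
E\Big\|\frac1n\sum_ie_ie_i'-I_q\Big\|_F^2\le\frac{4q^2}n=O(k^{-2}),\qquad
E\|G-\Gamma\|_F^2\le\frac{(k+2)(1+2\sigma^2)}n=O(k^{-1}).\tag{A.6}
$$

Let $U=\sqrt n\,\bar e$ and $N=\sqrt{2/n}\sum_iZ_i\varepsilon_i$. Conditionally on all the $(\varepsilon_i,\omega_i)$, the pairs $(N_j,U_j)$, $j\le k$, are i.i.d. Each coordinate has conditional fourth moment at most $12$, since $E(\sum_ic_i\xi_{ij})^4\le3(\sum_ic_i^2)^2$ for constants $c_i$. Both $N_jU_j$ and $U_j^2$ have conditional mean $1+n^{-1}\sum_i\varepsilon_i\omega_i$. As $N_q$ and $U_q$ are $O_p(1)$, Chebyshev's inequality gives

$$
N'U/k\xrightarrow{p}1,\qquad \|U\|^2/k\xrightarrow{p}1.
$$

The first column of $G$ is $f_1+\rho+\sigma N/\sqrt n$, where $\rho=n^{-1}\sum_iZ_i\xi_{i1}-f_1$ has norm $O_p(\sqrt{k/n})$. Thus, for both values of $\sigma$,

$$
G'U=\big(U_1+\sigma k/\sqrt n,\ U_q\big)'+o_p(1).\tag{A.7}
$$

Since $G'G\xrightarrow{p}I_2$, Theorem 1-(ii) with weight $I_q$ gives $\|\tilde\theta-\theta_0\|=O_p(n^{-1/2})$.

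We show in each case that

$$
\|\hat W-I_q\|_F\xrightarrow{p}0,\qquad G'\hat WU=(U_1+1,\ U_q)'+o_p(1).\tag{A.8}
$$

This suffices. The first relation gives Assumption 1-(i), the consistency of $\hat V$, and $S\xrightarrow{p}I_2$. Theorem 2 and the classical central limit theorem then give

$$
T_n=\zeta'S^{-1/2}G'\hat WU+o_p(1)=U_1+1+o_p(1)\xrightarrow{d}\mathcal N(1,1).
$$

In case (a), (A.8) is (A.7).

In case (b), let $\hat D$ and $D$ have rows $\hat e_i'/\sqrt n$ and $e_i'/\sqrt n$. The second moment bound used in (A.6) also gives $\|n^{-1}\sum_iZ_iZ_i'\|\le2+o_p(1)$. Hence

$$
\|\hat D-D\|\le|\tilde\beta-1|\,\max_i|X_i|\,\Big\|\frac1n\sum_iZ_iZ_i'\Big\|^{1/2}+|\tilde\tau-1|=O_p(1/k).
$$

Since $\hat V=\hat D'\hat D$ and $\|D'D-I_q\|=O_p(1/k)$ by (A.6), we obtain $\|\hat W-I_q\|=O_p(1/k)$. Both $\|\hat W-I_q\|_F$ and $\|G'(\hat W-I_q)U\|$ are therefore $O_p(k^{-1/2})$, and (A.8) follows from (A.7).

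In case (c), $\hat U=\sqrt n\,m(\tilde\theta)$ satisfies $\|\hat U-U\|=O_p(1)$. So $\|f_1\hat U'+\hat Uf_1'\|_F/q=O_p(k^{-1/2})$, and the matrix in (c) is positive definite w.p.a.1. On that event,

$$
G'(\hat W-I_q)U=G'f_1\,\frac{\hat U'U}q+G'\hat U\,\frac{U_1}q\xrightarrow{p}(1,0)'.
$$

Adding (A.7) with $\sigma=0$ gives (A.8). **Q.E.D.**
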